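\documentclass{article}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}

\newtheorem{theorem}{Theorem}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eq}{\mathrm{eq}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\aC}{\mathsf{C}}
\newcommand{\aD}{\mathsf{D}}
\newcommand{\aE}{\mathsf{E}}
\newcommand{\aI}{\mathsf{I}}

\begin{document}

\title{Approximability of Minimum Compact Linearizations for Binary Quadratic Problems with Overlapping Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compact linearization of a binary quadratic problem multiplies given linear
equations by selected variables. If no variable occurs in two equations, a smallest
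one can be found by linear programming. We show that the two measures of size behave
very differently once the equations overlap. If each variable occurs in a bounded
number of equations, the number of linearization variables can still be minimized up
to a constant factor. For the number of linearization equations, two occurrences per
variable already make it NP-hard to tell whether the best compact linearization is
polynomially smaller or polynomially larger than the standard one. The proof is
elementary. It also yields NP-hardness of approximation within a polynomial factor
for minimum satisfying assignments of monotone circuits and for Min Horn Deletion.
\end{abstract}

\section{Introduction}

Consider a binary quadratic problem with variables $x_i$, $i \in N = \{1,\dots,n\}$,
and a nonempty set $P$ of pairs $(i,j)$, $i \le j$, whose products are needed. The
standard linearization of \citet{GloverWoolsey74} represents each product by a
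variable $y_{ij} \in [0,1]$ and uses $3|P|$ inequalities. There is an alternative if
the variables involved are covered by equations
\begin{align}
  \sum_{i \in A_k} a_i^k x_i &= b^k && \mbox{for all } k \in K \label{eq:orig}
\end{align}
with positive coefficients and nonempty supports $A_k \subseteq N$. One selects
multiplier sets $B_k \subseteq N$ and, identifying $y_{ij}$ with $y_{ji}$, adds
\begin{align}
  \sum_{i \in A_k} a_i^k y_{ij} &= b^k x_j && \mbox{for all } k \in K,\; j \in B_k. \label{eq:lin}
\end{align}
This \emph{compact linearization} uses a subset of the constraints of
\citet{AdamsSherali86}. It was developed for assignment constraints by
\citet{Liberti07} and \citet{Mallach16}, extended to~(\ref{eq:orig}) by
\citet{Mallach17}, and later to inequalities \citep{Mallach18,Mallach21}.

The purpose of the method is to save constraints, and its success depends on the sets
$B_k$. \citet{Mallach17} selects them by a mixed-integer program that minimizes a
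weighted sum of the numbers of new equations and new variables, and suggests that a
solver could do this during preprocessing. For pairwise disjoint supports, the program
is totally unimodular. However, in both applications of that paper, the quadratic
assignment problem and the quadratic traveling salesman problem, each variable lies in
\emph{two} supports. Exact minimization with overlapping supports is a covering
problem, and we claim no novelty for its NP-hardness. But a preprocessing routine
needs much less than an exact optimum. We therefore ask:
\emph{can one efficiently find a roughly smallest compact linearization, or at least
recognize whether the method saves constraints at all?}
We know of no earlier result on the approximability of this problem.

The answer involves two parameters. The \emph{overlap} $\omega$ is the largest number
of supports that contain a common variable, and the \emph{imbalance} is
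$\Delta = \max_k |A_k| / \min_k |A_k|$. In Sect.~\ref{s:approx}, we approximate the
number of variables within a factor of $2\omega^4$ and the number of equations within
a factor of $(1+\Delta)\omega^3$, and we show that a polynomial dependence on $\omega$
is necessary. Our main result, in Sect.~\ref{s:hard}, implies that the polynomial
dependence on $\Delta$ is necessary as well. It states that, for $\omega = 2$ and a
constant $\varepsilon > 0$, it is NP-hard to decide whether $n^{-\varepsilon}|P|$
equations suffice or $n^{\varepsilon}|P|$ equations are needed.

The proof encodes systems of implications in the choice of the multipliers. Finding
a small solution of such a system is closely related to the minimum satisfying
assignment problem for monotone circuits \citep{ABMP01} and to Min Horn Deletion
\citep{KSTW01}. The NP-hardness results that we know for these problems are too weak
for our purpose, since they give subpolynomial factors such as
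$2^{\log^{1-o(1)} n}$ \citep{DinurSafra04}. Polynomial factors have been obtained
under stronger conjectures \citep[see][]{CMV23}, and by \citet{Umans99} for a variant
in which only the accepted set, and not the circuit, has to be monotone. We prove the
required polynomial gap directly, without probabilistically checkable proofs. The idea
of imposing one test for each hash function, so that some function is injective on a
supposedly small solution, is borrowed from the parameterized inapproximability proof
of \citet{Marx13}. Sect.~\ref{s:apps} contains the consequences for these two problems
and for the two applications mentioned above.

\section{Approximately Minimum Linearizations}\label{s:approx}

Let $K(i) = \{k \in K \mid i \in A_k\}$. For a family $B = (B_k)_{k \in K}$ of
multiplier sets, define
$$R(B) = \bigcup_{k \in K} A_k \times B_k .$$
The variable $y_{ij}$ occurs in~(\ref{eq:lin}) if $(i,j)$ or $(j,i)$ lies in $R(B)$.
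The two consistency conditions of \citet{Mallach17} require that both pairs then lie
in $R(B)$. Together with the requirement that all needed products occur, they can
thus be stated as follows.

\begin{cond}\label{cond}
The relation $R(B)$ is symmetric and contains $P$.
\end{cond}

We call $B$ a \emph{compact linearization} if it satisfies Condition~\ref{cond}.
Its numbers of equations and variables are
$$\eq(B) = \sum_{k \in K} |B_k| \qquad\mbox{and}\qquad
  \var(B) = |\{(i,j) \in R(B) \mid i \le j\}| ,$$
and we denote their minima by $\eq^*$ and $\var^*$. As in Mallach's program, we count
before any removal of redundant equations or variables. The problem then depends
only on $P$ and the supports. With $f_{ij}$ and $f_{ji}$ identified, the continuous
relaxation of that program reads:
\begin{align}
\min\;\; & w_{eqn} \sum_{k \in K}\sum_{j \in N} z_{jk} + w_{var} \sum_{i \le j} f_{ij} \nonumber\\
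\text{s.t.}\;\; & f_{ij} = 1 && \mbox{for all } (i,j) \in P \label{lp1}\\
 & f_{ij} \ge z_{jk} && \mbox{for all } k \in K,\; i \in A_k,\; j \in N \label{lp2}\\
 & \sum_{k \in K(i)} z_{jk} \ge f_{ij} && \mbox{for all } i,j \in N \label{lp3}\\
 & f_{ij},\, z_{jk} \in [0,1] && \mbox{for all } i,j \in N,\; k \in K \label{lp4}
\end{align}
Here $z_{jk} = 1$ stands for $j \in B_k$, and $f_{ij} = 1$ for the presence of $y_{ij}$.

Rounding $z$ at a fixed threshold does not work. A multiplication of value
$1/\omega$ may only be supported by further multiplications of value $1/\omega^2$,
and so on. We avoid such chains by rounding to \emph{blocks}. To add the block
$(k,\ell)$, where $k = \ell$ is allowed, means to add $A_\ell$ to $B_k$ and $A_k$ to
$B_\ell$. Every union of blocks has a symmetric relation $R(B)$.

\begin{theorem}\label{thm:round}
From any solution $(z,f)$ of (\ref{lp1})--(\ref{lp4}), one can compute in polynomial
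time a compact linearization $B$ that is a union of blocks and satisfies
$$\eq(B) \le (1+\Delta)\,\omega^3 \sum_{k \in K}\sum_{j \in N} z_{jk}
  \qquad\mbox{and}\qquad
  \var(B) \le 2\omega^4 \sum_{i \le j} f_{ij}.$$
\end{theorem}
\begin{proof}
Let $g_{k\ell} = |A_k|^{-1} \sum_{h \in A_k} z_{h\ell}$, and add all blocks in
$H = \{(k,\ell) \mid g_{k\ell} \ge \omega^{-2}\}$.
Consider $(i,j) \in P$. For $k \in K(i)$ and $h \in A_k$, constraints (\ref{lp3})
and~(\ref{lp2}) give $\sum_{\ell \in K(j)} z_{h\ell} \ge f_{hj} \ge z_{jk}$. Averaging
over $h$ and summing over $k$ yields
$$\sum_{k \in K(i)} \sum_{\ell \in K(j)} g_{k\ell} \;\ge\; \sum_{k \in K(i)} z_{jk} \;\ge\; 1 .$$
There are at most $\omega^2$ terms on the left. Hence $(i,j) \in A_k \times A_\ell$ for
some $(k,\ell) \in H$, and Condition~\ref{cond} holds.

Each $(k,\ell) \in H$ satisfies $|A_k| \le \omega^2 \sum_{h \in A_k} z_{h\ell}$. Since
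every variable lies in at most $\omega$ supports, we obtain
$$\eq(B) \le \sum_{(k,\ell) \in H} (|A_k| + |A_\ell|)
  \le (1+\Delta)\,\omega^2 \sum_{k,\ell} \sum_{h \in A_k} z_{h\ell}
  \le (1+\Delta)\,\omega^3 \sum_{\ell} \sum_{h \in N} z_{h\ell} .$$
Using also $z_{h\ell} \le f_{hj}$ for $j \in A_\ell$, we obtain
\[
\var(B) \le \sum_{(k,\ell) \in H} |A_k||A_\ell|
  \le \omega^2 \sum_{k,\ell} \sum_{h \in A_k} \sum_{j \in A_\ell} f_{hj}
  \le \omega^4 \sum_{h,j \in N} f_{hj} \le 2\omega^4 \sum_{h \le j} f_{hj}. \qedhere
\]
\end{proof}

Both guarantees have to grow with $\omega$, even for supports of equal size.
We use that vertex cover is NP-hard to approximate within $1.36$ in graphs
\citep{DinurSafra05}, and within any constant less than $\omega - 1$ in
$\omega$-uniform hypergraphs with $\omega \ge 3$ \citep{DGKR05}.

\begin{theorem}\label{thm:vc}
Fix $\omega \ge 2$. Even for $\Delta = 1$, it is NP-hard to approximate either $\eq^*$
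or $\var^*$ within any constant less than $\max\{1.36,\, \omega - 1\}$.
\end{theorem}
\begin{proof}
Take an $\omega$-uniform hypergraph with edge set $E$ and an integer $M > |E|$. Regard
the edges as variables. For each vertex $v$, let $A_v$ consist of the edges at $v$ and
enough private variables to make $|A_v| = M$. Add a support $A_0$ of $M$ new
variables, fix $j_0 \in A_0$, and let $P = E \times \{j_0\}$. If $C$ is a vertex cover,
the blocks $(v,0)$, $v \in C$, form a compact linearization with at most $2M|C|$
equations and $M^2|C|$ variables.

Conversely, for any compact linearization $B$, the set $C = \{v \ne 0 \mid j_0 \in B_v\}$ is
a vertex cover. Let $h$ be a private variable of $v \in C$. Then $(h,j_0) \in R(B)$, so
symmetry forces $h \in B_0$. Thus $A_0 \times \{h\} \subseteq R(B)$, and symmetry
forces $A_0 \subseteq B_v$. It follows that $\eq(B) \ge (2M - |E|)|C|$ and
$\var(B) \ge M(M - |E|)|C|$. It remains to choose $M/|E|$ as a large constant.
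\end{proof}

\citet{Mallach17} remarks that the two objectives may conflict. For bounded overlap,
the worst case of this conflict has order $\sqrt{n}$.

\begin{theorem}\label{thm:trade}
Every instance has a compact linearization $B$ with
$\eq(B) \le 2\omega\sqrt{n}\,\eq^*$ and $\var(B) \le \sqrt{n}\,\var^*$. There are
instances with $\omega = 2$ in which every compact linearization exceeds one of the
two minima by a factor of $\Omega(\sqrt{n})$.
\end{theorem}
\begin{proof}
We always have $\var(B) \le n\,\eq(B)$ and
$\eq(B) \le \omega |R(B)| \le 2\omega\,\var(B)$. For the first claim, it thus suffices
to minimize $\var$ if $\var^* \le \sqrt{n}\,\eq^*$, and to minimize $\eq$ otherwise.

For the second claim, let $p \ge 2$ and take disjoint sets $X$ and $Y$ of $p^3$ and
$p^4$ variables. Let $A_0 = X \cup Y$, and let $A_j = \{j, j'\}$ with a new variable $j'$
for each $j \in X$. Let $P$ consist of all pairs of distinct elements of $X$. The
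block $(0,0)$ shows that $\eq^* \le 2p^4$, and the blocks of the small supports show that
$\var^* \le 4p^6$. Now let $B$ be any compact linearization. If $B_0$ contains half of
$Y$, then $\var(B) \ge p^8/8$. Otherwise, consider $j \in X$. If $j \notin B_0$, then
$j \in B_i$ for all $i \in X \setminus \{j\}$. If $j \in B_0$, symmetry gives
$Y \setminus B_0 \subseteq B_j$. In both cases, $j$ accounts for at least $p^3 - 1$
equations of its own, so $\eq(B) \ge p^3(p^3-1)$. As $n = \Theta(p^4)$, the claim follows.
\end{proof}

\section{Hardness of Minimizing the Number of Equations}\label{s:hard}

\begin{theorem}\label{thm:main}
Let $\varepsilon = 1/260$. It is NP-hard to distinguish instances with
$\eq^* \le n^{-\varepsilon}|P|$ from instances with $\eq^* \ge n^{\varepsilon}|P|$.
This holds even if $\omega = 2$, all coefficients $a_i^k$ are equal to one, and the
equations~(\ref{eq:orig}) have a binary solution.
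\end{theorem}

Unless $\mathrm{P} = \mathrm{NP}$, Theorems~\ref{thm:round}, \ref{thm:vc}
and~\ref{thm:main} show that, for each fixed $\omega \ge 2$, the best factor achievable
in polynomial time is a constant greater than one for $\var^*$ and $n^{\Theta(1)}$ for
$\eq^*$. Polynomial hardness also holds for the weights $w_{var} = 1$ and
$w_{eqn} > \max_k |A_k|$ recommended by \citet{Mallach17}, because the objective value
of $B$ then lies between $w_{eqn}\,\eq(B)$ and $2w_{eqn}\,\eq(B)$.

The proof has three steps. We create a polynomial gap for systems of implications,
show that certain costs on the multiplications can be simulated by copying, and then
use such costs to encode the implications with overlap two.

\subsection{Systems of Implications}

A \emph{rule system} consists of a finite set of \emph{atoms} and of rules
$u \to v_1 \vee \dots \vee v_p$ on these atoms, where $p = 0$ is allowed and written
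as $u \to \bot$. Every atom occurs in some rule, one atom $\rho$ is the \emph{root},
and some atoms are \emph{charged}. A set $Z$ of atoms is \emph{closed} if
$\rho \in Z$ and, for every rule with $u \in Z$, some $v_l$ lies in $Z$. The \emph{size}
$m$ of the system is the number of atoms plus the sum of $p+1$ over all rules.

\begin{lemma}\label{lem:rules}
From a 3-CNF formula, one can compute in polynomial time an integer $\kappa \ge 1$ and
a rule system of size $m$ with at least $\kappa m^{1/9}$ charged atoms such that:
\begin{itemize}
\item[(i)] If the formula is satisfiable, some closed set has at most $\kappa$ charged atoms.
\item[(ii)] Otherwise, every closed set has at least $\kappa m^{1/9}$ charged atoms.
\end{itemize}
The rules are acyclic, and no charged atom is the left hand side of a rule.
\end{lemma}
\begin{proof}
Let the formula have $\nu$ variables and no repeated clauses. By adding unused variables,
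we may assume that $\nu$ is large. Let $L = \nu^{20}$, and let $q$ be a prime with
$2\nu^2L^2 \le q \le 4\nu^2L^2$.

A \emph{test} $\tau$ is given by increments $\tau_t(\beta) \in \mathbb{F}_q$ for
$1 \le t \le \nu$ and $\beta \in \{0,1\}$. Its value on a string $\sigma \in \{0,1\}^t$,
$0 \le t \le \nu$, is $\tau(\sigma) = \sum_{s=1}^t \tau_s(\sigma_s)$. We use two kinds of
tests. Each $r \in \mathbb{F}_q$ defines a \emph{fingerprint} with increments
$\beta r^{t-1}$. Distinct strings of equal length define distinct polynomials in $r$ of
degree less than $\nu$, so they agree on fewer than $\nu$ of the $q$ fingerprints. Each
clause defines a \emph{clause test}, whose increment is the number of its literals
made true by setting variable $t$ to $\beta$. As $q > 3$, an assignment satisfies the
clause if and only if this test has a nonzero value.

In what follows, $\varphi$ ranges over the fingerprints, $\tau$ over all tests, and
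$g,h$ over $\mathbb{F}_q$. Besides the root, there are atoms $\aC(t,\varphi,h)$,
$\aE(t,\varphi,h,\tau,g)$ and $\aI(t,\varphi,h)$ for $1 \le t \le \nu$, and atoms
$\aD(t,\varphi,h,\tau,g)$ for $0 \le t \le \nu$. Each of them is meant to assert that
the first $t$ bits of an assignment have value $h$ under $\varphi$ and, where
applicable, value $g$ under $\tau$. The charged atoms are the $\aI(t,\varphi,h)$. The
rules are, for $1 \le t \le \nu$:
\begin{align}
\rho &\to \textstyle\bigvee_{h} \aC(\nu,\varphi,h) \label{r1}\\
\aC(t,\varphi,h) &\to \textstyle\bigvee_{g} \aE(t,\varphi,h,\tau,g) \label{r2}\\
\aE(t,\varphi,h,\tau,g) &\to \aI(t,\tau,g) \qquad \mbox{if $\tau$ is a fingerprint} \label{r3}\\
\aE(t,\varphi,h,\tau,g) &\to \textstyle\bigvee_{\beta \in \{0,1\}}
   \aD\big(t-1,\varphi,h-\varphi_t(\beta),\tau,g-\tau_t(\beta)\big) \label{r4}\\
\aD(t,\varphi,h,\tau,g) &\to \aE(t,\varphi,h,\tau,g) \label{r5}\\
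\aD(t,\varphi,h,\tau,g) &\to \aC(t,\varphi,h) \label{r6}\\
\aD(0,\varphi,h,\tau,g) &\to \bot \qquad \mbox{if } (h,g) \ne (0,0) \label{r7}
\end{align}
There is one rule for each choice of the free parameters. In~(\ref{r2}), we omit the
alternative $g = 0$ if $t = \nu$ and $\tau$ is a clause test. The rules are acyclic,
as they descend in the order $\aD, \aC, \aE, \aI$ for fixed $t$ or decrease $t$.

Let $\kappa = \nu q$. There are at most $2q$ tests, so $m = O(\nu q^4) = O(\nu^{169})$.
For large $\nu$, this gives $m^{1/9} \le \nu^{19}/2$, and hence
$\kappa m^{1/9} \le Lq/2$. This is less than the number $\nu q^2$ of charged atoms.

Given a satisfying assignment, the root and all atoms whose assertions are true
form a closed set with exactly $\nu q$ charged atoms. This proves~(i).

For (ii), let $Z$ be a closed set with fewer than $Lq/2$ charged atoms. We construct a
satisfying assignment. Let $\mathcal{L}_0$ consist of the empty string, and for $t \ge 1$ let
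$$\mathcal{L}_t = \{\sigma \in \{0,1\}^t \mid \aI(t,\varphi,\varphi(\sigma)) \in Z
  \mbox{ for all fingerprints } \varphi\}, \qquad
  \mathcal{M}_t = \mathcal{L}_{t-1} \times \{0,1\}.$$
Any $L$ distinct strings in $\mathcal{L}_t$ would account for at least
$Lq - \binom{L}{2}\nu \ge Lq/2$ charged atoms of $Z$. Hence $|\mathcal{L}_t| < L$ and
$|\mathcal{M}_t| < 2L$. The number of fingerprints that fail to be injective on some
$\mathcal{M}_t$ is therefore less than $\nu \cdot 2L^2 \cdot \nu \le q$. From now on,
fix a fingerprint $\varphi$ that is injective on each $\mathcal{M}_t$. We claim:
\begin{itemize}
\item[(a)] If $\aE(t,\varphi,h,\tau,g) \in Z$, then some $\sigma \in \mathcal{M}_t$ has
$\varphi(\sigma) = h$ and $\tau(\sigma) = g$.
\item[(b)] If $\aC(t,\varphi,h) \in Z$, then some
$\sigma \in \mathcal{M}_t \cap \mathcal{L}_t$ has $\varphi(\sigma) = h$. If $t = \nu$,
this string satisfies the formula.
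\item[(c)] If $\aD(t,\varphi,h,\tau,g) \in Z$, then some $\sigma \in \mathcal{L}_t$ has
$\varphi(\sigma) = h$ and $\tau(\sigma) = g$.
\end{itemize}
For $t = 0$, claim (c) follows from~(\ref{r7}). Let $t \ge 1$ and assume (c) for $t-1$.
Then (a) follows from~(\ref{r4}) by appending the bit $\beta$.

For (b), rule~(\ref{r2}) provides an atom $\aE(t,\varphi,h,\tau,g_\tau) \in Z$ for each
test $\tau$. Claim (a) turns it into a string in $\mathcal{M}_t$ with value $h$ under
$\varphi$. By injectivity, this is the same string $\sigma$ for all $\tau$, and so
$g_\tau = \tau(\sigma)$ for all $\tau$. Now~(\ref{r3}) shows that
$\sigma \in \mathcal{L}_t$. If $t = \nu$, then $g_\tau \ne 0$ for every clause test, so
$\sigma$ satisfies the formula.

For (c), rules (\ref{r5}) and~(\ref{r6}) allow us to apply both (a) and~(b). By
injectivity, the two resulting strings coincide, which proves~(c) and completes the
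induction. Finally, (\ref{r1}) puts some $\aC(\nu,\varphi,h)$ into $Z$, and (b) yields a
satisfying assignment.
\end{proof}

\subsection{Costs on the Multiplications}

Suppose that variables and equations carry positive integer weights such that
$w_k$ divides $w_i$ whenever $i \in A_k$. Define the \emph{cost} of $B$ as
$\sum_{k} \sum_{j \in B_k} w_k w_j$. The \emph{expansion} of this weighted instance has
variables $(i,s)$, $0 \le s < w_i$, and equations $(k,s)$, $0 \le s < w_k$, with supports
$$A'_{(k,s)} = \{(i,s') \mid i \in A_k,\; s' \equiv s \pmod{w_k}\}.$$
Its product set $P'$ consists of all pairs of copies of the pairs in $P$. We always
read the second entry of a copy modulo the respective weight. The equations that contain
$(i,s)$ are then exactly the $(k,s)$ with $k \in K(i)$, so the overlap is unchanged.

\begin{lemma}\label{lem:exp}
If the minimum cost of a compact linearization of the weighted instance is $c^*$,
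then its expansion satisfies $c^*/2 \le \eq^* \le c^*$.
\end{lemma}
\begin{proof}
Given a compact linearization $B$ of the weighted instance, multiply all copies of $k$ by
all copies of the variables in $B_k$. The resulting relation consists of all copies of
the pairs in $R(B)$, and the number of equations equals the cost of $B$.

Conversely, let $B'$ be a compact linearization of the expansion. Choose $s$ and $t$
independently and uniformly modulo a common multiple of all weights, and let
$B^{st}_k = \{j \mid (j,t) \in B'_{(k,s)}\}$. Then
$$R(B^{st}) = \{(i,j) \mid ((i,s),(j,t)) \in R(B')\}.$$
This relation contains $P$, and its transpose is $R(B^{ts})$. Hence the sets
$B_k^{st} \cup B_k^{ts}$ form a compact linearization. A given copy of $k$ and a given copy
of $j$ equal $(k,s)$ and $(j,t)$ with probability $1/(w_kw_j)$. The expected cost of
$B^{st}$ is thus $\eq(B')$, and that of the union is at most $2\,\eq(B')$.
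\end{proof}

\subsection{Encoding Implications with Overlap Two}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the rule system and the numbers $\kappa$ and $m$ from Lemma~\ref{lem:rules}.

\medskip\noindent\emph{The supports.}
We construct a weighted instance with two disjoint parts. The first has five
variables $e_0,\dots,e_4$ and four equations, which we identify with their supports
$$c_0 = \{e_0,e_1\},\qquad c_1 = \{e_0,e_2\},\qquad c_2 = \{e_1,e_3\},\qquad c_3 = \{e_2,e_4\}.$$
The second part is a graph. Its \emph{nodes} are equations and its \emph{links} are
variables. A link has one or two ends, and the support of a node consists of the links
that end there. Thus $\omega = 2$. Each node has a \emph{reach} $\lambda$, and each link,
except for the toll links and the root link below, has a \emph{level} $\mu$.

Every atom becomes a node of reach~$0$. There is one node $d$ of reach~$4$, carrying a
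one-ended link of level~$2$. We join $d$ to each charged atom by a \emph{toll link},
and to $\rho$ by the \emph{root link} $i_0$. For each rule
$u \to v_1 \vee \dots \vee v_p$, we add the following.
\begin{itemize}
\item A path $u = u_1, o_1, u_2, o_2, \dots, u_p, o_p$ whose last node also carries a
one-ended link. All these links have level~$0$. The new nodes $u_2,\dots,u_p$ have
reach~$0$, and the new nodes $o_1,\dots,o_p$ have reach~$1$. If $p = 0$, the path
consists of $u$ alone.
\item For $l = 1,\dots,p$, a new node $t_l$ of reach~$3$, joined to $v_l$ by a link of
level~$0$, to $o_l$ by a link of level~$1$, and to $d$ by a link of level~$2$.
\end{itemize}
There are at most $4m$ nodes and $7m$ links. The only required product is $(i_0,e_0)$.

For a family $B$, a node $v$ and a link $i$, let $J_v = B_v \cap \{e_0,\dots,e_4\}$ and
$S_i = \{s \mid i \in B_{c_s}\}$. Symmetry of $R(B)$ on the pairs with one variable from
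each part means exactly that
\begin{align}
  \bigcup_{v \text{ end of } i} J_v \;&=\; \bigcup_{s \in S_i} c_s && \mbox{for every link } i. \label{link}
\end{align}

\medskip\noindent\emph{The weights.}
Let $\Lambda = 50m$ and $\theta = \lceil \kappa m^{1/18} \rceil$. Since
$\kappa m^{1/9} \le m$, we have $\theta \le \Lambda$. We assign the following weights.
\begin{center}
\begin{tabular}{ll|ll}
equation & weight & variable & weight \\ \hline
\rule{0pt}{2.6ex}$c_s$ & $\Lambda^{6-2s}$ & $e_s$ & $2\Lambda^{6+2s}$ \\
node of reach $\lambda$ & $\Lambda^{8-2\lambda}$ & link of level $\mu$ & $2\Lambda^{8+2\mu}$ \\
 & & toll link & $2\Lambda^{11}$ \\
 & & root link & $2\theta\Lambda^{9}$
\end{tabular}
\end{center}
Observe that $2w_k$ divides $w_i$ whenever $i \in A_k$. We measure costs in units of
$U = 2\Lambda^{15}$. Multiplying a node of reach $\lambda$ by $e_s$ costs
$\Lambda^{2(s-\lambda)-1}$ units, and multiplying $c_s$ by a link of level $\mu$ costs
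$\Lambda^{2(\mu-s)-1}$ units. Call these multiplications \emph{permitted} if
$s \le \lambda$ or $s \ge \mu$, respectively, and \emph{forbidden} otherwise. A permitted
multiplication costs at most $1/\Lambda$ units, and a forbidden one at least $\Lambda$
units. Multiplying $c_s$ by a toll link costs $\Lambda^{2-2s}$ units, and multiplying it
by the root link costs $\theta\Lambda^{-2s}$ units.

\medskip\noindent\emph{Satisfiable formulas.}
Let $Z$ be a closed set with at most $\kappa$ charged atoms. For an atom $v$, let
$J_v = \{e_0\}$ if $v \in Z$ and $J_v = \emptyset$ otherwise. Let $J_d = c_2 \cup c_3$.
For each rule with $u \in Z$, choose $r$ with $v_r \in Z$ and let
$$J_{u_l} = \{e_0\} \;\;(l \le r), \qquad J_{o_l} = \{e_1\} \;\;(l < r), \qquad
  J_{o_r} = \{e_0,e_1\}, \qquad J_{t_r} = \{e_1,e_2,e_3\}.$$
All remaining path nodes, in all rules, receive $\emptyset$, and all remaining nodes
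$t_l$ receive $c_2$. The left hand side of~(\ref{link}) is then:
\begin{itemize}
\item $\emptyset$ or $c_0$ for the links of a path, including the one-ended link;
\item $c_1 \cup c_2$ for the links $t_rv_r$ and $t_ro_r$ of a chosen index $r$;
\item $c_2$ or $c_0 \cup c_2$ for the other links $t_lv_l$, and $c_2$ for the other links $t_lo_l$;
\item $c_1 \cup c_2 \cup c_3$ for the root link and the toll links of atoms in $Z$;
\item $c_2 \cup c_3$ for all other links at $d$.
\end{itemize}
Choose the sets $S_i$ as in this list, and use no multiplications within either part.
This is a compact linearization. It has at most $5 \cdot 4m + 4 \cdot 7m \le \Lambda$
multiplications. At most $\kappa$ of them multiply $c_1$ by a toll link and cost one
unit each, and all others cost at most $1/\Lambda$ units. Hence $c^* \le (\kappa+1)U$.

\medskip\noindent\emph{Unsatisfiable formulas.}
We show that every compact linearization costs at least $\kappa m^{1/9}$ units. As
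$\kappa m^{1/9} \le \Lambda$, we may assume that it has no forbidden multiplication. Let $Z$ be
the set of atoms $v$ with $e_0 \in J_v$. Since $e_0 \notin c_2 \cup c_3$,
equation~(\ref{link}) for the links of level~$2$ shows that $e_0$ lies neither in $J_d$
nor in any $J_{t_l}$. The required product gives $e_0 \in J_\rho \cup J_d$, so $\rho \in Z$.

Consider a rule with $u \in Z$. The sets $J_v$ on its path are contained in
$\{e_0,e_1\}$, and the only nonempty union of sets $c_s$ with this property is $c_0$.
Take the last node of the path whose set is nonempty, and apply~(\ref{link}) to the
link that follows it. The set of this node must be $\{e_0,e_1\}$. In particular, the node
does not have reach~$0$, so it is some $o_l$.

On the link $t_lo_l$ of level~$1$, the element $e_0$ can only be covered by $c_1$. As
$o_l$ has reach~$1$, it follows that $e_2 \in J_{t_l}$. On the link $t_lv_l$, neither
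end can supply $e_4$, so $e_2$ must also be covered by $c_1$. Thus
$e_0 \in J_{t_l} \cup J_{v_l}$, which implies $v_l \in Z$.

We conclude that $Z$ is closed, so it contains at least $\kappa m^{1/9}$ charged
atoms. By~(\ref{link}), the toll link of each of them multiplies $c_0$ or $c_1$, at a
cost of at least one unit. Hence $c^* \ge \kappa m^{1/9}U$.

\medskip\noindent\emph{The expansion.}
The expansion has $n = O(m^{14})$ variables and $|P'| = w_{i_0}w_{e_0} = 2\theta U$
products, and it can be constructed in polynomial time. Since
$\kappa m^{1/18} \le \theta \le 2\kappa m^{1/18}$, Lemma~\ref{lem:exp} gives
$$\frac{\eq^*}{|P'|} \le \frac{\kappa+1}{2\theta} \le m^{-1/18}
  \qquad\mbox{and}\qquad
  \frac{\eq^*}{|P'|} \ge \frac{\kappa m^{1/9}}{4\theta} \ge \frac{m^{1/18}}{8}$$
in the satisfiable and the unsatisfiable case, respectively. As $14/260 < 1/18$, we
have $n^{\varepsilon} \le m^{1/18}/8$ for large $m$.

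Finally, give each equation unit coefficients and half the size of its support as its
right hand side. Because $2w_k$ divides $w_i$ for $i \in A_k$, setting the copies
$(i,s)$ with $s < w_i/2$ to one and all others to zero satisfies every equation.
\end{proof}

\section{Applications}\label{s:apps}

\subsection{Quadratic Assignment and Traveling Salesman Problems}

The assignment constraints of the quadratic assignment problem have $\omega = 2$ and
$\Delta = 1$. So do the degree equations of the symmetric quadratic traveling salesman
problem on a complete graph. The linearization of \citet{FriezeYadegar83} for the
former corresponds to all blocks, and that of \citet{FischerHelmberg13} for the latter
to the blocks $(k,k)$. Theorem~\ref{thm:round} covers every other product set $P$ as
well, such as those arising from sparse cost matrices. One linear program yields a
compact linearization with at most $16\,\eq^*$ equations, or one within a factor of
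$32$ of the optimum for any given nonnegative weights $w_{eqn}$ and $w_{var}$.

\subsection{Monotone Circuits and Horn Clauses}

Lemma~\ref{lem:rules} does not mention linearizations, and it applies directly to the
two problems from the introduction.

\begin{corollary}\label{cor}
There is a constant $\delta > 0$ such that the following problems are NP-hard to
approximate within $s^{\delta}$ on inputs of size $s$:
\begin{itemize}
\item[(i)] satisfying a monotone circuit with as few true inputs as possible;
\item[(ii)] making a list of Horn clauses satisfiable by as few deletions as possible.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), let the charged atoms of Lemma~\ref{lem:rules} be the inputs, and let every
other atom compute the conjunction of the right hand sides of its rules. As the rules
are acyclic, this is a monotone circuit with $O(m)$ gates and wires. If $\rho$ is true,
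then the true atoms form a closed set. Conversely, switching on the charged atoms of a
closed set makes all of its atoms true, by induction along the acyclic order. To
guarantee feasibility, let the output be the disjunction of $\rho$ and the conjunction of
all inputs. The optimum is then at most $\kappa$ for satisfiable formulas and at least
$\kappa m^{1/9}$ otherwise.

For (ii), let a Boolean variable $\xi_v$ express $v \notin Z$. Each rule becomes the Horn
clause $\neg\xi_{v_1} \vee \dots \vee \neg\xi_{v_p} \vee \xi_u$. Take $m$ copies of each
of these clauses and of $\neg\xi_\rho$, and one clause $\xi_v$ for each charged atom $v$.
An assignment that violates fewer than $m$ clauses describes a closed set, and it violates
one clause for each charged atom in this set. Since $\kappa m^{1/9} \le m$, we obtain the
same gap with $O(m^2)$ literals.
\end{proof}

Long rules can first be split with the help of uncharged atoms, so (ii) also holds for
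clauses with at most three literals.

\section{Conclusion}

The tractability of minimum compact linearization for disjoint supports extends, up to
a constant factor, to bounded overlap if one counts variables, or if the supports have
comparable sizes. For the number of equations and supports of unrestricted sizes, it
fails at overlap two by a polynomial factor. Unless $\mathrm{P} = \mathrm{NP}$, no
efficient preprocessing routine can then always decide whether Condition~\ref{cond} can
be met with fewer constraints than the standard linearization uses. We did not optimize
the exponents. The best exponent of $n$ in Theorem~\ref{thm:main} and the best powers of
$\omega$ in Theorem~\ref{thm:round} remain open.

\end{document}
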